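# Nonparametric drift estimation for diffusions under irregular noise: the optimal sampling condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary scalar diffusion, with unknown drift and unknown Lipschitz diffusion coefficient, is observed with step $\delta$ up to time $T$, with additive i.i.d. errors. For sub-Gaussian errors and a drift of regularity $\alpha$, Schmisser (2011) obtained an adaptive risk bound of order $T^{-2\alpha/(2\alpha+1)}+\delta^{1/2}$. We show that the best remainder depends on the edges of the noise law. Suppose that the noise density has a known expansion with leading term of order $y^{\nu-1}$, $0<\nu<2$, at distance $y$ from each endpoint. We construct an adaptive estimator whose remainder is $\delta^{2\alpha/(2+\nu)}$, for arbitrarily large $\alpha$. For uniform noise this is $\delta^{2\alpha/3}$. If the density is otherwise smooth and positive, this remainder cannot be improved, and the rate of continuous observation is attainable if and only if $\delta=O(T^{-(2+\nu)/(2\alpha+1)})$. One edge suffices, up to a logarithm. For an unknown centred noise with four moments, the same method gives a remainder of order at most $\delta^{1/2}$.

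**Keywords:** drift; irregular noise; minimax lower bound; model selection; nonparametric estimation.

## 1 Introduction

Let $(X_t)$ be a stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,$$
where $W$ is a Brownian motion and $b,\sigma$ are unknown. The data are
$$Y_i=X_{i\delta}+\varepsilon_i,\qquad i=1,\dots,N,$$
with i.i.d. errors independent of $X$. We estimate $b$ on $A=[0,1)$ when $\delta$ is small and $T=N\delta$ is large.

Without noise and with a small enough step, a drift of regularity $\alpha$ is estimated with quadratic risk $T^{-2\alpha/(2\alpha+1)}$ (Hoffmann (1999), Comte *et al.* (2007)). For noisy data, Schmisser (2011) applies penalised least squares to block means. Her Theorem 2 is an oracle inequality with remainder $\delta^{1/2}$ for sub-Gaussian noise, and her Theorem 3 has remainder $\delta^{1/4}$ under four moments. The first gives the noise-free rate when $\delta=O(T^{-4\alpha/(2\alpha+1)})$. We know of no sharper published bound for this problem. Block means are also used by Nakakita and Uchida (2018) in parametric models. Maillet and Szymanski (2024) correct their bias to estimate the invariant density under Gaussian noise.

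A block mean locates the signal to within $\delta^{1/4}$ at best. When the noise density jumps at an endpoint, a block extremum locates it to within $\delta^{1/3}$. Bibinger *et al.* (2016) use this to estimate integrated volatility at the optimal rate. For the drift, one cannot simply replace means by extrema. The bias of an extremum depends on $\sigma$, which is only Lipschitz, and a drift estimator divides increments by the block duration.

We use the extremum of a block only as a reference point $U$. On the next block, observations near the edges give nearly unbiased estimators of the powers $(X-U)^j$ with very small variance. These yield linear estimating equations for the drift in which $\sigma$ does not appear. Reversibility then makes the discretisation error smaller than any power of $\delta$, with no further smoothness of $\sigma$. We obtain an oracle inequality with spatial resolution $\delta^{1/(2+\nu)}$, where $\nu$ is the order of the edges, and we prove that this resolution is optimal.

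Several ingredients come from earlier work. The lagged blocks are those of Schmisser (2011), and weighted pre-averaging is due to Jacod *et al.* (2009). Past data serve as instruments for parametric drifts in Wanner and Mezić (2023). Ruzayqat *et al.* (2026) combine such instruments with smooth time weights and regressors corrected for Gaussian noise. Corrected powers are classical in errors-in-variables regression (Cheng and Schneeweiss (1998)), and van Es (2011) combines inversion formulas from both ends in uniform deconvolution. Our selection rule follows Goldenshluger and Lepski (2011). Like that of Bibinger *et al.* (2016), our lower bound reveals the signal at some times.

Section 2 gives the assumptions and Section 3 the approximation spaces. Section 4 defines the estimator and states the fixed-dimension bound (Theorem 1), the adaptive bound (Theorem 2) and the lower bound (Theorem 3). Section 5 treats examples. Section 6 and the Appendix contain the proofs.

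## 2 Model and assumptions

**Assumption 1.** *The functions $b,\sigma$ are $L$-Lipschitz, $|b(0)|\le L$ and $0<\sigma_1\le\sigma\le\sigma_0$. For some $\gamma>0$, $xb(x)\le-\gamma|x|$ whenever $|x|\ge M_0$. The process $X$ is stationary.*

The invariant density is $\pi(x)\propto\sigma^{-2}(x)\exp(2\int_0^xb/\sigma^2)$. Hence
$$\pi(y)\le C\pi(x)e^{-c|y-x|}\quad\text{if $x$ lies between $0$ and $y$}.\tag{1}$$
Moreover $\pi\le\pi_1$ on $\mathbb R$ and $\pi\ge\pi_0>0$ on $B=[-1,2]$, where $\pi_0,\pi_1$ depend only on the constants in Assumption 1. The process is reversible. Its semigroup $P_t=e^{t\mathcal L}$ is self-adjoint on $L^2(\pi)$, with Dirichlet form $\mathcal E(g)=\frac12\int\sigma^2g'^2\pi$.

**Assumption 2.** *The $\varepsilon_i$ are i.i.d., centred, independent of $X$, and have a finite fourth moment.*

These conditions follow from Assumptions 1–5 of Schmisser (2011). We need neither her sub-Gaussian condition nor her bounds on the density of the block means.

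Fix an integer $r\ge1$, the degree of the polynomials used below.

**Definition.** The noise has an *upper edge of order* $\nu\in(0,2)$ at $a_+$ if $\zeta^+=a_+-\varepsilon_1$ is nonnegative and its law has, on some interval $[0,y_0]$, a density
$$y^{\nu-1}\Big(\sum_{l=0}^{r+2}Q_l^+y^l+O(y^{r+3})\Big),\qquad Q_0^+>0.\tag{2}$$
A *lower edge* at $a_-$ is defined in the same way from $\zeta^-=\varepsilon_1-a_-$, with coefficients $Q_l^-$.

We treat three cases together. Each has a resolution $\rho$, a block size $p$ and a correction order $q$.

| Case | Noise | $\rho$ | $p$ | $q$ |
|---|---|---|---|---|
| 1 | Assumption 2 only; put $\nu=2$ | $\delta^{1/4}$ | $\lfloor\rho^2/\delta\rfloor$ | $1$ |
| 2 | two edges of order $\nu$ | $\delta^{1/(2+\nu)}$ | $\lfloor\rho^2/\delta\rfloor$ | $r$ |
| 3 | an upper edge of order $\nu$ | $(\delta\ln^2\delta)^{1/(2+\nu)}$ | $\lfloor c_1\rho^2/(\delta\ln(1/\delta))\rfloor$ | $r$ |

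Here $c_1=(512(r+3)\sigma_0^2)^{-1}$. A single lower edge is reduced to Case 3 by reflection. In Case 1 the noise law is unknown. In Cases 2 and 3 the estimator uses the finitely many numbers $\nu,a_\pm,Q_l^\pm$.

Constants $c,C,c_0,\delta_0,\dots$ depend only on $r$, the constants in Assumption 1, the fixed smooth functions introduced below, and the noise law. In Case 1 they involve the noise only through a bound on $\mathbb E\varepsilon_1^4$. We always take $T\ge2$ and $\delta\le\delta_0$, with $\delta_0$ small enough. With $\Delta=p\delta$ and $n=\lfloor N/p\rfloor-1$, all three cases satisfy
$$\rho^3\le\Delta\le\rho^2,\qquad \rho^{2-\nu}/p\le C\Delta,\qquad p\ge c\rho^{-\nu},\qquad T/2\le n\Delta\le T.\tag{3}$$

## 3 Approximation spaces

Let $\mathcal I_m$ be the partition of $A$ into $2^m$ equal half-open cells. Let $S_m$ consist of the functions that are polynomial of degree at most $r$ on each cell and vanish outside $A$. Its dimension is $D_m=(r+1)2^m$, and it contains the corresponding spline space of Schmisser (2011). We write $\|\cdot\|$ for the norm of $L^2(A)$, $\Pi_m$ for the orthogonal projection on $S_m$, and $b_m=\Pi_mb$.

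For $I\in\mathcal I_m$, let $\varphi_I=(\varphi_{I,0},\dots,\varphi_{I,r})^\top$ be the orthonormal Legendre basis on $I$, extended by zero. Then $\varphi_{I,0}=|I|^{-1/2}\mathbf 1_I$, and $|\varphi_I^{(j)}|\le C|I|^{-j-1/2}$ on $I$.

Fix $\chi\in C_c^\infty(\mathbb R)$ equal to one on $B$. Let $\omega_j(t)$ be the $j$-th modulus of smoothness of $\chi b$ in $L^2(\mathbb R)$. By DeVore and Lorentz (1993, Chapter 6, Theorem 2.4),
$$\omega_j(t)\asymp\inf_g\big\{\|\chi b-g\|_{L^2(\mathbb R)}+t^j\|g^{(j)}\|_{L^2(\mathbb R)}\big\}.$$
This gives $\|b-b_m\|\le C\omega_{r+1}(2^{-m})$. We also use $\omega_{j+1}\le2\omega_j$ and $\omega_j(ut)\le(1+u)^j\omega_j(t)$.

Let $\tilde b$ be the convolution of $\chi b$, at bandwidth $\rho$, with a fixed $C_c^\infty$ kernel of integral one whose moments of orders $1,\dots,r$ vanish. Splitting $\chi b=(\chi b-g)+g$ gives
$$\|\chi b-\tilde b\|_{L^2(\mathbb R)}\le C\omega_{r+1}(\rho),\qquad \rho^j\|\tilde b^{(j)}\|_{L^2(\mathbb R)}\le C\omega_j(\rho),\quad1\le j\le r+1.\tag{4}$$

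For $1\le\alpha<r+1$, let $\Sigma_\alpha$ be the set of pairs $(b,\sigma)$ satisfying Assumption 1 and $\omega_{r+1}(t)\le Kt^\alpha$ for all $t>0$. Thus $\chi b$ ranges over a ball of the Besov space $B^\alpha_{2,\infty}$. In statements about $\Sigma_\alpha$, constants may also depend on $\alpha$ and $K$.

## 4 Estimation

We first construct functions $g_j$ such that $g_j(v+\varepsilon_1)$ estimates $v^j$ for small $v$. In Case 1, take $g_1(y)=y$.

For an edge and $2\le j\le r+1$, set
$$G_j^\pm(z)=\sum_{l=0}^{r+2}c^\pm_{j,l}\,z_+^{\,j+l-\nu}.$$
With $\mathrm B$ the beta function, the coefficients are the unique solution of the triangular system
$$\sum_{l=0}^sc_{j,l}^\pm\,Q^\pm_{s-l}\,\mathrm B(j+l+1-\nu,\ \nu+s-l)=\mathbf 1_{\{s=0\}},\qquad s=0,\dots,r+2.\tag{5}$$
For $j\ge2$, define
$$g_j(y)=\begin{cases}G_j^+(y-a_+)+(-1)^jG_j^-(a_--y)&\text{in Case 2},\\ G_j^+(y-a_+)&\text{in Case 3}.\end{cases}$$
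In both cases, put $g_1(y)=\big(g_2(y+\rho)-g_2(y-\rho)\big)/(4\rho)$.

**Proposition 1.** *Let $\mu_j(v)=\mathbb Eg_j(v+\varepsilon_1)$. There is $d=d(r)$ such that, for $1\le j\le q$, $l\in\{2,4\}$ and $v\in\mathbb R$,*
$$|\mu_j(v)-v^j|\le C\rho^j\big(\rho^{r+3}+\mathbf 1_{\{\text{Case 3},\ v<\rho\}}\big)(1+|v|/\rho)^d,$$
$$\mathbb E|g_j(v+\varepsilon_1)-\mu_j(v)|^l\le C\rho^{lj-(l-1)\nu}(1+|v|/\rho)^d.$$
*In Case 1, $\mu_1(v)=v$ and one can take $d=0$.*

For $k=1,\dots,n$, the reference point is
$$U_k=\frac1p\sum_{i=1}^pY_{(k-1)p+i}\quad\text{(Case 1)},\qquad U_k=\max_{1\le i\le p}Y_{(k-1)p+i}-a_+-2\rho\quad\text{(Cases 2, 3)}.\tag{6}$$
Fix a nonzero, nonnegative $w\in C_c^\infty(0,1)$, symmetric about $1/2$. Put
$$w_i=\frac{w(i/p)}{\sum_{l=1}^pw(l/p)},\qquad w_i'=\frac{w'(i/p)}{\sum_{l=1}^pw(l/p)}.$$
These weights are $O(1/p)$, with $\sum w_i=1$ and $\sum w_i'=0$. From the next block we compute $M_{k,0}=1$ and
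$$Z_k=-\frac1\Delta\sum_{i=1}^pw_i'\,g_1(Y_{kp+i}-U_k),\qquad M_{k,j}=\sum_{i=1}^pw_i\,g_j(Y_{kp+i}-U_k),\quad1\le j\le q.$$
For a piecewise polynomial $t$, with derivatives taken from the right, let
$$\Lambda_k(t)=\sum_{j=0}^q\frac{t^{(j)}(U_k)}{j!}\,M_{k,j}.$$
We regress $Z_k$ on $\Lambda_k(\varphi_I)$, using $\varphi_I(U_k)$ as instrument:
$$\hat\Gamma_I=\frac1n\sum_{k=1}^n\varphi_I(U_k)\Lambda_k(\varphi_I)^\top,\qquad\hat z_I=\frac1n\sum_{k=1}^n\varphi_I(U_k)Z_k.$$
Let $\Omega_I$ be the event that all singular values of $\hat\Gamma_I$ lie in $[\pi_0/2,2\pi_1]$. On $I\in\mathcal I_m$, set $\hat b_m=\varphi_I^\top\hat\Gamma_I^{-1}\hat z_I$ if $\Omega_I$ holds, and $\hat b_m=0$ otherwise.

### 4.1 Risk of the non-adaptive estimator

For a small enough constant $c_0\le1$, define
$$\mathcal M=\{m\ge0:\ 2^m\le\min(T,c_0/\rho)\},\qquad\operatorname{rem}(\delta)=\omega_{q+1}(\rho)^2+\rho^{2q+2}.$$

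**Theorem 1.** *Under Assumptions 1 and 2, in each of the three cases and for every $m\in\mathcal M$,*
$$\mathbb E\|\hat b_m-b\|^2\le C\Big(\|b-b_m\|^2+\frac{D_m}T+\operatorname{rem}(\delta)\Big).$$

### 4.2 Adaptive estimation

Put $\operatorname{pen}(m)=\kappa D_m/T$. Let $\hat m$ minimise over $\mathcal M$ the criterion
$$\operatorname{crit}(m)=\max_{m'\in\mathcal M,\ m'\ge m}\big(\|\hat b_{m'}-\hat b_m\|^2-\operatorname{pen}(m')\big)_++\operatorname{pen}(m).$$

**Theorem 2.** *Under Assumptions 1 and 2, in each of the three cases, there is a constant $\kappa_0$ such that for $\kappa\ge\kappa_0$,*
$$\mathbb E\|\hat b_{\hat m}-b\|^2\le C\inf_{m\ge0}\big(\|b-b_m\|^2+\operatorname{pen}(m)\big)+C\operatorname{rem}(\delta)+C\,\frac{\ln T}T.$$

Fix such a $\kappa$ and take $2^m\asymp T^{1/(2\alpha+1)}$. Using Marchaud's inequality to bound $\omega_2$ in Case 1, we obtain the following rates.

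**Corollary 1.** *For every $\alpha\in[1,r+1)$,*
$$\sup_{\Sigma_\alpha}\mathbb E\|\hat b_{\hat m}-b\|^2\le CT^{-2\alpha/(2\alpha+1)}+C\begin{cases}\delta^{\min(\alpha,2)/2}&\text{in Case 1, if }\alpha\ne2,\\ \delta^{2\alpha/(2+\nu)}&\text{in Case 2},\\ (\delta\ln^2\delta)^{2\alpha/(2+\nu)}&\text{in Case 3}.\end{cases}$$
*In Case 1 with $\alpha=2$, the last term is $C\delta\ln^2\delta$.*

**Remark 1.** Case 1 covers every noise in Theorems 2 and 3 of Schmisser (2011). Its remainder is always $O(\delta^{1/2})$, and is smaller when $\alpha>1$. The statements differ in three other ways. Our loss is the integrated norm rather than the empirical norm. The tuning constants depend on the bounds in Assumption 1 and on the noise, as described in Section 2. Finally, $1/T$ becomes $(\ln T)/T$, which matters only if the oracle dimension is below $\ln T$.

### 4.3 Optimality of the remainder

Write $H^2(\mathbb Q,\mathbb Q')=\int(\sqrt{d\mathbb Q}-\sqrt{d\mathbb Q'})^2$. The next condition is the usual measure of regularity of a location model (Ibragimov and Has'minskii (1981)).

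**Assumption 3.** *For some $\nu\in(0,2]$ and all $u\in\mathbb R$, the laws of $\varepsilon_1$ and $\varepsilon_1+u$ satisfy $H^2\le C|u|^\nu$.*

Let $\mathcal R^*(T,\delta)=\inf_{\hat b}\sup_{\Sigma_\alpha}\mathbb E\|\hat b-b\|^2$, where estimators may use the noise law. To exclude degenerate classes, take $L\ge2$, $\sigma_1\le1\le\sigma_0$, $M_0\ge1$, $\gamma\le1/2$ and $K$ large enough.

**Theorem 3.** *Under Assumption 3, put $\rho=\delta^{1/(2+\nu)}$ and*
$$\lambda=\max\Big\{1,\ \min\big\{(T\rho^{2\alpha+1})^{1/(2\alpha+2)},\ \delta^{-\nu/2}\big\}\Big\}.$$
*Then $\mathcal R^*(T,\delta)\ge c\,(\lambda/T)^{2\alpha/(2\alpha+1)}$. This holds even if $\sigma\equiv1$ is known.*

**Corollary 2.** *Consider Case 2 with $1\le\alpha<r+1$, or Case 1 with $1\le\alpha<2$. Let Assumption 3 hold with the corresponding $\nu$.*

*(i) Along any sequence with $T\to\infty$ and $\delta\to0$,*
$$\mathcal R^*(T,\delta)=O\big(T^{-2\alpha/(2\alpha+1)}\big)\iff\delta=O\big(T^{-(2+\nu)/(2\alpha+1)}\big).$$
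*When this holds, $\hat b_{\hat m}$ attains the minimax rate.*

*(ii) Suppose that $\mathcal R^*(T,\delta)\le C_0T^{-2\alpha/(2\alpha+1)}+e(\delta)$ for all $T\ge2$ and $\delta\le\delta_0$. Then $\liminf_{\delta\to0}e(\delta)\,\delta^{-2\alpha/(2+\nu)}>0$.*

*Proof.* Sufficiency in (i) is Corollary 1. If the condition on $\delta$ fails, then $\lambda\to\infty$ along a subsequence, which gives necessity. For (ii), choose $N$ with $T\rho^{2\alpha+1}\in[K_0,2K_0]$. For a large constant $K_0$ and small $\delta$, Theorem 3 gives $\mathcal R^*\ge(C_0+1)T^{-2\alpha/(2\alpha+1)}$. Hence $e(\delta)\ge T^{-2\alpha/(2\alpha+1)}\ge\rho^{2\alpha}/(2K_0)$. ∎

**Remark 2.** Corollary 2 identifies the best remainder depending on $\delta$ alone, and the exact range of steps in which the noise does not affect the rate. Outside this range our bounds do not determine the minimax rate. In Case 3 they determine the range up to a factor $\ln^2T$.

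## 5 Examples

**Uniform noise.** The uniform law on $[-1,1]$, used in the simulations of Schmisser (2011), is in Case 2 with $\nu=1$. Here $G_j^\pm(z)=2jz_+^{j-1}$, and $g_1$ is a smoothed version of $2\operatorname{sgn}(y)\mathbf 1_{\{|y|>1\}}$. For $v=O(\rho)$, the variable $g_1(v+\varepsilon_1)$ has mean $v$ and variance $O(\rho)$, whereas $v+\varepsilon_1$ has variance $1/3$.

**Other bounded noises.** Consider a centred density $(a_+-y)^{\nu-1}(y-a_-)^{\nu-1}f_0(y)$, with $0<\nu<2$ and $f_0$ smooth and positive on $[a_-,a_+]$. It is in Case 2. Examples are the arcsine law ($\nu=1/2$), truncated Gaussian laws ($\nu=1$) and the semicircle law ($\nu=3/2$). Assumption 3 holds with the same $\nu$. Indeed, points within $2|u|$ of an endpoint contribute $O(|u|^\nu)$ to $H^2$, and the others contribute at most $Cu^2\int_{|u|}^\infty y^{\nu-3}dy$.

**One-sided noises.** Centred Gamma laws of shape $\nu<2$ are in Case 3. They satisfy Assumption 3 by the same computation.

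**Regular noises.** Gaussian and Laplace noises are in Case 1. They have finite Fisher information, so Assumption 3 holds with $\nu=2$.

| Noise | Remainder in Schmisser (2011) | Remainder here |
|---|---|---|
| Uniform, truncated Gaussian | $\delta^{1/2}$ | $\delta^{2\alpha/3}$, optimal |
| Arcsine | $\delta^{1/2}$ | $\delta^{4\alpha/5}$, optimal |
| Centred exponential | $\delta^{1/4}$ | $(\delta\ln^2\delta)^{2\alpha/3}$, optimal up to the logarithm |
| Gaussian, $\alpha<2$ | $\delta^{1/2}$ | $\delta^{\alpha/2}$, optimal |
| Laplace, $\alpha<2$ | $\delta^{1/4}$ | $\delta^{\alpha/2}$, optimal |

For every $\alpha\geq1$, Theorem 3 shows that the noise-free rate requires $\delta=O(T^{-4/(2\alpha+1)})$ under Gaussian noise. Under uniform noise, $\delta=O(T^{-3/(2\alpha+1)})$ suffices. With $N$ observations under uniform noise, the step $\delta\asymp N^{-3/(2\alpha+4)}$ gives risk $O(N^{-\alpha/(\alpha+2)})$. The earlier bound is never of smaller order than $N^{-1/3}$.

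## 6 Proofs

### 6.1 Proof of Theorem 1

Let $\mathcal G_k$ be generated by $(X_t)_{t\le k\Delta}$ and $(\varepsilon_i)_{i\le kp}$. Let $\eta_k$ be given by (6) with the errors in place of the observations. Set
$$O_k=\Delta^{-1/2}\sup_{|t-k\Delta|\le\Delta}|X_t-X_{(k-1)\Delta}|,\qquad R_k=1+O_k+|\eta_k|/\rho,$$
$$\Xi_k=R_k+\sqrt\Delta\,|Z_k|+\sum_{j=1}^q\rho^{-j}|M_{k,j}|.$$
For both the mean and the maximum,
$$|U_k-X_{(k-1)\Delta}-\eta_k|\le\rho O_k.\tag{7}$$
Thus $U_k$ and the path on $[(k-1)\Delta,(k+1)\Delta]$ lie within $\rho R_k$ of $X_{(k-1)\Delta}$. The next three lemmas are proved in the Appendix.

**Lemma 1.** *Let $s=4$ in Case 1, and let $s$ be any fixed positive integer in Cases 2 and 3. For every $y\in\mathbb R$ and every interval $J$ with $|J|\ge\rho$,*
$$\mathbb ER_1^s\le C,\qquad\mathbb E\big[R_1^{s-1}\mathbf 1_{\{|X_0-y|\le\rho R_1\}}\big]\le C\rho,\qquad\mathbb E\big[(R_1^s+\Xi_1^4)\mathbf 1_J(U_1)\big]\le C|J|.$$

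Choose $m_*$ with $\rho\le2^{-m_*}<2\rho$, and write $b_*=b_{m_*}$. Then $\|b_*\|_\infty\le C$, and $m\le m_*$ for all $m\in\mathcal M$. Equivalence of norms on polynomials gives
$$|\Lambda_k(t)|\le C\,\Xi_k\sup_J|t|\qquad\text{if }t\in S_{m_*}\text{ and }U_k\in J\in\mathcal I_{m_*}.\tag{8}$$
Put $e_k=\mathbb E[\mathbf 1_A(U_k)Z_k-\Lambda_k(b_*)\mid\mathcal G_k]$. The regression equation
$$\mathbf 1_A(U_k)Z_k=\Lambda_k(b_*)+e_k+\xi_k\tag{9}$$
defines martingale differences $\xi_k$, with $\xi_k$ measurable for $\mathcal G_{k+1}$.

**Lemma 2.** *We have $\mathbb Ee_1^2\le C\operatorname{rem}(\delta)$. For every interval $J$ with $|J|\ge\rho$, $\mathbb E[(\Delta\xi_1^2+\Delta^2\xi_1^4)\mathbf 1_J(U_1)]\le C|J|$.*

**Lemma 3.** *Let $V_1$ be a square integrable function of $(X_t)_{t\le2\Delta}$ and $(\varepsilon_i)_{i\le2p}$. Let $V_k$ be its shift by $k-1$ blocks, and $\bar V=n^{-1}\sum_{k=1}^nV_k$. Then $\operatorname{Var}\bar V\le C\,\mathbb EV_1^2/T$. If $V_1$ vanishes unless $X_0,X_{2\Delta}\in B$, then*
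$$\operatorname{Var}\bar V\le\frac CT\big(\Delta\,\mathbb EV_1^2+(\mathbb E|V_1|)^2\big).$$

Fix $m\in\mathcal M$ and put $h=2^{-m}$. Sums over $I$ range over $\mathcal I_m$.

**The matrices.** The eigenvalues of $\Gamma_I=\int\varphi_I\varphi_I^\top\pi$ lie in $[\pi_0,\pi_1]$. An entry of $\hat\Gamma_I$ is the mean of $V_k=\varphi_{I,l}(U_k)\Lambda_k(\varphi_{I,l'})$. With $\psi=\varphi_{I,l}\varphi_{I,l'}$,
$$|V_1|\le Ch^{-1}\Xi_1\mathbf 1_I(U_1),\qquad|V_1-\psi(U_1)|\le C\rho h^{-2}\Xi_1\mathbf 1_I(U_1).$$
The total variation of $\psi$ is at most $C/h$, so Lemma 1 gives
$$\mathbb E|\psi(U_1)-\psi(X_0)|\le\int\mathbb P(|X_0-y|\le\rho R_1)\,|d\psi|(y)\le C\rho/h.$$
Consequently $\|\mathbb E\hat\Gamma_I-\Gamma_I\|_{\rm op}\le C\rho/h\le Cc_0$. Choose $c_0$ so that this is at most $\pi_0/4$.

Split $V_1$ according to the event $E=\{X_0,X_{2\Delta}\in B\}$. Lemma 1 gives $\mathbb E|V_1|\le C$ and $\Delta\mathbb EV_1^2\le C\Delta/h\le C$. On $E^c\cap\{U_1\in I\}$ we have $2\rho R_1\ge1$, and therefore
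$$\mathbb E[V_1^2\mathbf 1_{E^c}]\le C\rho h^{-2}\,\mathbb E[\Xi_1^3\mathbf 1_I(U_1)]\le C.$$
The two parts of Lemma 3 now give $\operatorname{Var}\bar V\le C/T$. By Chebyshev's inequality,
$$\mathbb P(\Omega_I^c)\le C/T.\tag{10}$$

**The martingale terms.** Set
$$\mathcal N_I=\frac1n\sum_k\varphi_I(U_k)\xi_k,\qquad[\mathcal N_I]=\frac1{n^2}\sum_k|\varphi_I(U_k)|^2\xi_k^2.$$
By Lemma 2, the variable $\Delta|\varphi_I(U_1)|^2\xi_1^2$ has mean at most $C$ and second moment at most $C/h$. Its sum over $I$ has second moment at most $C/h^2$. Since $Th\ge1$, Lemma 3 yields
$$\mathbb E[\mathcal N_I]\le\frac CT,\qquad\mathbb E\big([\mathcal N_I]^2\big)\le\frac C{T^2},\qquad\operatorname{Var}\sum_I[\mathcal N_I]\le\frac C{hT^2}.$$
Burkholder's inequality then gives $\mathbb E|\mathcal N_I|^4\le C/T^2$.

The variable $|\mathcal N_I|^2-[\mathcal N_I]$ is the terminal value of a centred martingale whose $k$-th increment vanishes unless $U_k\in I$. These variables are therefore orthogonal for distinct cells. Hence $\sum_I|\mathcal N_I|^2$ has mean at most $C_1D_m/T$ and variance at most $CD_m/T^2$. Using $(x-u)_+\le x^2/u$ for $u>0$, we get
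$$\mathbb E\Big(\sum_I|\mathcal N_I|^2-2C_1\frac{D_m}T\Big)_+\le\frac CT.\tag{11}$$

**The risk.** Write $b_m=\varphi_I^\top\theta_I$ on $I$. By (9),
$$\hat z_I-\hat\Gamma_I\theta_I=\mathcal N_I+\frac1n\sum_k\varphi_I(U_k)\big(e_k+\Lambda_k(b_*-b_m)\big).$$
On $\Omega_I$ we have $n^{-1}\sum_k|\varphi_I(U_k)|^2\le C(\hat\Gamma_I)_{00}\le C$. Apply the Cauchy–Schwarz inequality to the indices with $U_k\in I$, and sum over the cells. Since $b$ is bounded on $A$,
$$\|\hat b_m-b\|^2\le C\Big\{\|b-b_m\|^2+\sum_I|\mathcal N_I|^2+\sum_I|I|\mathbf 1_{\Omega_I^c}+\frac1n\sum_k\big(e_k^2+\Lambda_k(b_*-b_m)^2\big)\Big\}.\tag{12}$$

We bound the last term uniformly over finer models. Put $t=b_*-b_m$. Let $t^*(x)$ be the largest average of $|t|$ over a dyadic cell of level at most $m_*$ containing $x$. This function is constant on the cells of $\mathcal I_{m_*}$, and Doob's inequality gives $\|t^*\|\le2\|t\|\le2\|b-b_m\|$. For $m\le m'\le m_*$,
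$$|b_*-b_{m'}|=|\Pi_{m_*}t-\Pi_{m'}t|\le Ct^*.$$
By (8) and Lemma 1,
$$\mathbb E\max_{m\le m'\le m_*}\Lambda_k(b_*-b_{m'})^2\le C\|t^*\|^2\le C\|b-b_m\|^2.\tag{13}$$
Take expectations in (12), and use (10), (11), (13) and Lemma 2. ∎

### 6.2 Proof of Theorem 2

For $m\in\mathcal M$, let
$$F_m=\max_{m'\in\mathcal M,\ m'\ge m}\big(\|\hat b_{m'}-b\|^2-\tfrac14\operatorname{pen}(m')\big)_+.$$
Since the penalty is increasing, $\operatorname{crit}(m)\le4F_m+\operatorname{pen}(m)$. Whichever of $m$ and $\hat m$ is larger,
$$\|\hat b_{\hat m}-\hat b_m\|^2\le\operatorname{crit}(m)+\operatorname{crit}(\hat m)\le2\operatorname{crit}(m).$$
It follows that $\|\hat b_{\hat m}-b\|^2\le18F_m+5\operatorname{pen}(m)$.

Apply (12) to every $m'\ge m$. Take $\kappa_0=\max(1,8CC_1)$, with $C$ the constant in (12). Sum (10) and (11) over the at most $1+\log_2T$ models, and use (13) and Lemma 2 for the other terms. This gives
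$$\mathbb EF_m\le C\big(\|b-b_m\|^2+\operatorname{rem}(\delta)+T^{-1}\ln T\big),$$
which proves the theorem with the infimum restricted to $\mathcal M$.

It remains to consider $m\notin\mathcal M$. If $2^m>T$, then $\|b-\Pi_0b\|^2+\operatorname{pen}(0)\le C\operatorname{pen}(m)$. If $c_0/\rho<2^m\le T$, let $\bar m=\max\mathcal M$. Then $\operatorname{pen}(\bar m)\le\operatorname{pen}(m)$ and
$$\|b-b_{\bar m}\|^2\le C\omega_{r+1}(2\rho/c_0)^2\le C\operatorname{rem}(\delta).$$
So the infimum extends to all $m\ge0$. ∎

### 6.3 Proof of Theorem 3

In this subsection $p$ and $\Delta=p\delta$ are chosen anew. Put $h=(\lambda/T)^{1/(2\alpha+1)}\le1$ and $a=c_2h^\alpha$, with $c_2$ small. Fix a nonzero $\psi\in C_c^\infty(0,1)$. Take $\sigma\equiv1$ and
$$b^\theta(x)=-\frac x{\sqrt{1+x^2}}+\sum_{l=0}^{\lfloor1/h\rfloor-1}\theta_l\,a\psi'(x/h-l),\qquad\theta_l\in[0,1].$$
As $\alpha\ge1$, these drifts and their derivatives are uniformly bounded. The modulus of order $r+1$ of the sum is at most $Ca\min\{1,(t/h)^{r+1}\}\le Cc_2t^\alpha$. Thus $(b^\theta,1)\in\Sigma_\alpha$ for small $c_2$.

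The perturbations have disjoint supports and squared norms of order $a^2h$. By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), $\mathcal R^*\ge ca^2$ provided that neighbouring vertices of the cube give data laws at total variation distance at most $1/2$. We verify this condition.

Fix $l$. Let $\phi(x)=a\psi'(x/h-l)$ and $\Phi(x)=ah\psi(x/h-l)$. Both are supported in $I=[lh,(l+1)h]$, and $\Phi'=\phi$. The next lemma is proved in Section 6.3.1.

**Lemma 4.** *Let $h^2\le\Delta=p\delta\le1$ and $\mathsf S=\int_0^\Delta\phi(X_t)\,dW_t$. Uniformly in $\theta$,*
$$\mathbb E\big(\mathbb E[\mathsf S\mid X_0,X_\Delta,Y_1,\dots,Y_p]^2\big)\le Ca^2h\Delta\Big(\frac{h^2}\Delta+p\Delta^{\nu/2}\Big).$$

Enlarge the data by completing the last block and revealing $X_{k\Delta}$ for $0\le k\le n_0=\lceil N/p\rceil$. By Girsanov's theorem and the formula for $\pi$, the score of the whole path for $\theta_l$ is
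$$2\Big(\Phi(X_0)-\int\Phi\pi\Big)+\int_0^{n_0\Delta}\phi(X_t)\,dW_t.\tag{14}$$
Let $\mathcal J(\theta)$ be the second moment of its conditional expectation given the enlarged data. The derivative in $\theta_l$ of the probability of any observable event is at most $\mathcal J(\theta)^{1/2}$ in absolute value. It is therefore enough to show that $\mathcal J(\theta)\le Cc_2^2$ on the cube, and then to take $c_2$ small.

If $\lambda=1$, take $p=1$. The second moment of (14) is at most $CTa^2h=Cc_2^2$.

If $\lambda>1$, its definition gives $h/\rho\le1/\lambda$ and $\delta^{\nu/2}\le1/\lambda$. Take $p=\lceil h\rho/\delta\rceil$. Then $h^2\le h\rho\le\Delta\le h\rho+\delta\le1$, and
$$\frac{h^2}\Delta+p\Delta^{\nu/2}\le\frac h\rho+C\Big(\frac h\rho\Big)^{1+\nu/2}+C\delta^{\nu/2}\le\frac C\lambda.$$
Given the revealed values, the blocks of path and errors are independent. The conditional expectation of the integral over one block therefore depends only on that block's endpoints and observations. These conditional expectations are martingale differences. Lemma 4 and $n_0\Delta\le2T$ give
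$$\mathcal J(\theta)\le Ca^2h^3+CTa^2h\Big(\frac{h^2}\Delta+p\Delta^{\nu/2}\Big)\le\frac{CTa^2h}\lambda=Cc_2^2.\qquad∎$$

#### 6.3.1 Proof of Lemma 4

Write $b=b^\theta$, and let $\mathcal H$ be generated by $X_0,X_\Delta$. The conditional expectation in the lemma is the orthogonal sum of $\mathbb E[\mathsf S\mid\mathcal H]$ and
$$F=\mathbb E[\mathsf S\mid\mathcal H,Y_1,\dots,Y_p]-\mathbb E[\mathsf S\mid\mathcal H].$$

**The endpoints.** Let $\mathsf n$ be the $\mathcal N(0,\Delta)$ density. Given $X_0=x$, the path has density
$$\exp\Big(\int_x^{X_\Delta}b(z)\,dz-\frac12\int_0^\Delta(b^2+b')(X_t)\,dt\Big)$$
with respect to Wiener measure. Hence the density of $(X_0,X_\Delta)$ is at most $Ce^{C|y-x|}\mathsf n(y-x)$. Also, the Brownian bridge from $x$ to $y$ has density $1+O(\Delta)$, uniformly, with respect to the diffusion bridge.

By Itô's formula,
$$\mathsf A:=\Phi(X_\Delta)-\Phi(X_0)-\frac12\int_0^\Delta\phi'(X_t)\,dt=\mathsf S+\int_0^\Delta(\phi b)(X_t)\,dt.$$
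We have $\mathbb E\mathsf A^2\le Ca^2h\Delta$ and $\mathbb E(\mathsf A-\mathsf S)^2\le Ca^2h\Delta^2$. If $\mathsf m(x,y)$ is the mean of the path functional $\mathsf A$ under the Brownian bridge, it follows that
$$\mathbb E\big(\mathbb E[\mathsf S\mid\mathcal H]^2\big)\le C\,\mathbb E\,\mathsf m(X_0,X_\Delta)^2+Ca^2h\Delta^2.\tag{15}$$

Put $u=|z-x|+|z-y|$. The mean occupation density of the Brownian bridge at $z$ is $\mathsf n(y-x)^{-1}\int_u^\infty\mathsf n$. This classical identity follows by taking Laplace transforms in the time convolution of two Gaussian kernels. Integration by parts gives $\mathsf m(x,y)=\int\phi\,\mathsf k$, where
$$\mathsf k(z)=\begin{cases}\operatorname{sgn}(y-x)&\text{if $z$ lies between $x$ and $y$},\\ -\operatorname{sgn}(z-x)\,\mathsf n(u)/\mathsf n(y-x)&\text{otherwise}.\end{cases}$$
As $|\mathsf k|\le1$, we have $|\mathsf m|\le Cah$. An endpoint lies in $I$ with probability at most $Ch$, so this event contributes at most $Ca^2h^3$ to $\mathbb E\mathsf m^2$.

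If $x,y\notin I$, another integration by parts gives $\mathsf m^2\le\|\Phi\|^2\int_I\mathsf k'(z)^2dz$. Since $\mathsf n(u)\le\mathsf n(y-x)$, for each $z$ we have
$$\iint\mathsf k'(z)^2e^{C|y-x|}\mathsf n(y-x)\,dx\,dy\le\frac C{\Delta^2}\int_0^\infty u^3e^{Cu}\mathsf n(u)\,du\le\frac C{\sqrt\Delta}.$$
This case contributes at most $Ca^2h^4/\sqrt\Delta\le Ca^2h^3$. As $\Delta\le p\Delta^{\nu/2}$, the right side of (15) has the required order.

**The noisy observations.** Let $X'$ be a copy of the path, conditionally independent of $X$ given $\mathcal H$, and let $\mathsf S'$ be the corresponding integral. Let $\mathbb Q_X$ be the law of $(Y_1,\dots,Y_p)$ given $X$. Then
$$\mathbb EF^2=\tfrac12\,\mathbb E\big[(\mathsf S-\mathsf S')(\mathbb Q_XF-\mathbb Q_{X'}F)\big].$$
For any two laws, $|\mathbb QF-\mathbb Q'F|^2\le2H^2(\mathbb Q,\mathbb Q')(\mathbb QF^2+\mathbb Q'F^2)$. The Cauchy–Schwarz inequality therefore gives
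$$\mathbb EF^2\le\mathbb E\big[(\mathsf S-\mathsf S')^2H^2(\mathbb Q_X,\mathbb Q_{X'})\big].$$
By subadditivity over products and Assumption 3,
$$H^2(\mathbb Q_X,\mathbb Q_{X'})\le Cp\sup_{t\le\Delta}|X_t-X_t'|^\nu.$$
Since $b$ is bounded, the Cauchy–Schwarz inequality given $X_0$ yields
$$\mathbb EF^2\le Cp\Delta^{\nu/2}\int(\mathbb E_x\mathsf S^4)^{1/2}\pi(x)\,dx.$$

Tanaka's formula gives $\sup_z\mathbb E_z\int_0^\Delta\mathbf 1_I(X_t)dt\le Ch\sqrt\Delta$. By the Markov property, the second moment of this occupation time is at most $Ch^2\Delta$, uniformly in $z$. The Burkholder–Davis–Gundy inequality and the strong Markov property at the hitting time of $I$ now give
$$\mathbb E_x\mathsf S^4\le Ca^4h^2\Delta\,\mathbb P_x(X\text{ hits $I$ by time }\Delta)\le Ca^4h^2\Delta\Big(1+\frac{\operatorname{dist}(x,I)}{\sqrt\Delta}\Big)^{-4}.$$
Integrating the square root and using $h\le\sqrt\Delta$, we obtain $\mathbb EF^2\le Cp\Delta^{\nu/2}a^2h\Delta$. ∎

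## A Additional proofs

### A.1 Proof of Proposition 1

Case 1 is immediate. For either edge, drop the sign $\pm$. We have
$$\int_0^v(v-y)^{j+l-\nu}y^{\nu-1+i}\,dy=\mathrm B(j+l+1-\nu,\nu+i)\,v^{j+l+i}.$$
Together with (2) and (5), this gives, for $j\ge2$ and $v\le y_0$,
$$|\mathbb EG_j(v-\zeta)-v_+^j|\le Cv_+^{j+r+3}.$$
The same bound holds for $v>y_0$, because $|G_j(z)|\le Cv^{j+r+3}$ for $z\le v$. The bias bound for $j\ge2$ follows, using $v^j=v_+^j+(-1)^j(-v)_+^j$ in Case 2. For $j=1$, use $4\rho v=(v+\rho)^2-(v-\rho)^2$.

Put $s=1+|v|/\rho$. Since $j>\nu$ for $j\ge2$,
$$|G_j(\pm v-\zeta)|\le C\rho^{j-\nu}s^{j+r+2}\mathbf 1_{\{\zeta\le\rho s\}},\qquad\mathbb P(\zeta\le\rho s)\le C(\rho s)^\nu.$$
This proves the moment bounds for $j\ge2$. Dividing those for $j=2$ by $\rho^l$ gives those for $j=1$. ∎

### A.2 Proof of Lemma 1

We omit the block index $1$. First,
$$\mathbb E|\eta|^s\le C\rho^s.\tag{16}$$
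In Case 1 this follows from $\mathbb E\eta^4\le C/p^2$. Otherwise $|\eta|=2\rho+\min_{i\le p}(a_+-\varepsilon_i)$. For $y\le y_0$, the minimum exceeds $y$ with probability at most $e^{-cpy^\nu}$. For $y>y_0$ and $p\geq s$, the probability is at most $e^{-c(p-s)}(Cy^{-4})^s$. Integration and (3) give (16).

For every $l\geq0$, the standard moment bound for Lipschitz equations gives $\mathbb E[(1+O)^l\mid X_0]\le C(1+|X_0|)^l$. For any interval $J$,
$$\mathbf 1_{\{\operatorname{dist}(X_0,J)\le\rho O\}}\le(1+O)^2\big(1+\operatorname{dist}(X_0,J)/\rho\big)^{-2}.$$
By (1), $(1+|x|)^{l+2}\pi(x)$ is bounded. Hence
$$\mathbb E\big[(1+O)^l\mathbf 1_{\{\operatorname{dist}(X_0,J)\le\rho O\}}\big]\le C(|J|+\rho).\tag{17}$$
Now $R\le(1+O)(1+|\eta|/\rho)$, and $\eta$ is independent of $X$. Thus $\mathbb ER^s\le C$. Condition on $\eta$ and apply (17) to $[y-\rho-|\eta|,\,y+\rho+|\eta|]$, and then, using (7), to $J-\eta$. With (16), this proves the other two bounds on $R$.

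We turn to $\Xi$. Put $x_i=X_{\Delta+i\delta}$ and $v_i=x_i-U$, so that $|v_i|\le2\rho R$. We claim that
$$\beta:=\max_{i\le p,\ j\le q}\rho^{-j}|\mu_j(v_i)-v_i^j|\quad\text{satisfies}\quad\mathbb E\beta^4\le C\rho^{4(r+3)}.\tag{18}$$
In Case 1, $\beta=0$. In Case 2 the claim follows from Proposition 1. In Case 3, $U\le\sup_{t\le\Delta}X_t-2\rho$, so all $v_i\ge\rho$ unless $\sqrt\Delta\,O>\rho/2$. The exponential inequality for continuous martingales gives
$$\mathbb P(\sqrt\Delta\,O>\rho/2)\le\mathbb P\Big(\int_0^{2\Delta}|b(X_t)|dt>\frac\rho4\Big)+2\exp\Big(-\frac{\rho^2}{64\sigma_0^2\Delta}\Big).$$
The first term is $O((\Delta/\rho)^l)=O(\rho^l)$ for every $l$. By the choice of $c_1$, the second is at most $2\delta^{8(r+3)}\le2\rho^{8(r+3)}$. Proposition 1 and the Cauchy–Schwarz inequality give (18).

Given $X$ and $\mathcal G_1$, the variables $g_j(v_i+\varepsilon_{p+i})-\mu_j(v_i)$ are independent and centred. By Proposition 1 and (3), their sum with weights $O(1/p)$ has conditional fourth moment at most
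$$C\Big(\frac{\rho^{4j-2\nu}}{p^2}+\frac{\rho^{4j-3\nu}}{p^3}\Big)R^{2d}\le C\Delta^2\rho^{4j-4}R^{2d}.$$
The conditional mean of $\rho^{-j}M_{1,j}$ is bounded in absolute value by $CR^j+\beta$. Since $\sum w_i'=0$, that of $\sqrt\Delta Z$ is bounded by $C(O+\rho^{-1/2}\beta)$. Therefore
$$\mathbb E[\Xi^4\mathbf 1_J(U)]\le C\,\mathbb E[(R^{4q}+R^{2d})\mathbf 1_J(U)]+C\rho^{-2}\mathbb E\beta^4\le C|J|.$$
In Case 1, $q=1$ and $d=0$, so only four moments are used. ∎

### A.3 Proof of Lemma 2

By (8), $|\mathbf 1_A(U)Z-\Lambda(b_*)|\le C\Delta^{-1/2}\Xi$. Since $U$ is $\mathcal G_1$-measurable, the bound on $\xi_1$ follows from Lemma 1 and Jensen's inequality.

For $e_1$, write $\mathsf Tt(x)=\sum_{j\le q}t^{(j)}(U)(x-U)^j/j!$. Conditioning on $X$ and $\mathcal G_1$ replaces $g_j(Y_{p+i}-U)$ by $\mu_j(v_i)$. Replacing this in turn by $v_i^j$ costs at most $C(\rho/\Delta+1)\beta$, whose $L^2$ norm is $O(\rho^{r+1})$ by (3) and (18). Up to this error, $e_1=\mathbf 1_A(U)(e'+e'')$, where
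$$e'=\mathbb E\Big[-\frac1\Delta\sum_iw_i'(x_i-X_\Delta)-\sum_iw_ib(x_i)\ \Big|\ \mathcal G_1\Big],\qquad e''=\sum_iw_i\,\mathbb E[b(x_i)-\mathsf Tb_*(x_i)\mid\mathcal G_1].$$

**Discretisation.** We have $b\in L^2(\pi)$ and $\mathbb E[x_i-X_\Delta\mid\mathcal G_1]=\int_0^{i\delta}P_tb(X_\Delta)dt$. By the spectral theorem, $e'=(\vartheta(-\Delta\mathcal L)b)(X_\Delta)$, where
$$\vartheta(z)=-\frac{\sum_if_z'(i/p)}{\sum_iw(i/p)},\qquad f_z(s)=w(s)\int_0^se^{-zu}\,du.$$
The support of $w$ is bounded away from zero. Hence each derivative of $f_z$ is bounded uniformly in $z\ge0$. The function $f_z'$ extends to a smooth 1-periodic function of mean zero. Its Fourier series shows that $p^{-1}\sum_if_z'(i/p)=O(p^{-l})$ for every $l$, uniformly in $z$. Taking $l\ge(r+1)/\nu$ and using (3), we get $\mathbb Ee'^2\le C\rho^{2r+2}$.

**Approximation.** By Jensen's inequality, it suffices to bound $\mathbb E[\mathbf 1_A(U)(b-\mathsf Tb_*)^2(x_i)]$ for each $i$. Decompose
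$$b-\mathsf Tb_*=(b-\chi b)+(\chi b-\tilde b)+(\tilde b-\mathsf T\tilde b)+\mathsf T(\tilde b-b_*).$$

When $U\in A$, the first term vanishes at $x_i$ unless $|v_i|\ge1$. As $b$ grows at most linearly, it is bounded by $C|v_i|^{q+1}$ and contributes at most $C\rho^{2q+2}$. The second contributes at most $C\omega_{r+1}(\rho)^2$, by (4) and $\pi\le\pi_1$.

For the third, Taylor's formula gives
$$(\tilde b-\mathsf T\tilde b)^2(x_i)\le C(\rho R)^{2q+1}\int\tilde b^{(q+1)}(y)^2\,\mathbf 1_{\{|X_0-y|\le\rho R\}}\,dy.$$
By Lemma 1 with $s=2q+2$ and (4), its expectation is at most $C\omega_{q+1}(\rho)^2$.

For the fourth, let $U\in J\in\mathcal I_{m_*}$. The Sobolev inequality on $J$ gives
$$\mathsf T(\tilde b-b_*)(x_i)^2\le CR^{2q}\sum_{j\le q}\rho^{2j}\sup_J|(\tilde b-b_*)^{(j)}|^2\le\frac{CR^{2q}}\rho\int_J\big((\tilde b-b_*)^2+\rho^{2r+2}|\tilde b^{(r+1)}|^2\big).$$
Multiply by $\mathbf 1_J(U)$, take expectations and sum over $J$. Lemma 1, (4) and $\|b-b_*\|\le C\omega_{r+1}(\rho)$ bound the result by $C\omega_{r+1}(\rho)^2$.

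Since $q\le r$, every contribution is at most $C\operatorname{rem}(\delta)$. ∎

### A.4 Proof of Lemma 3

By (1), $\int_x^\infty\pi\le C\pi(x)$ for $x\ge0$. For smooth $g$ with compactly supported derivative, integration by parts gives
$$\int_0^\infty(g-g(0))^2\pi\le C\int_0^\infty|g-g(0)|\,|g'|\,\pi.$$
The same holds on the negative half-line, so $\int(g-g(0))^2\pi\le C\mathcal E(g)$. Using $\pi\ge\pi_0$ on $B$ and then density, we obtain, for every $\pi$-centred $g$ in the form domain,
$$\int g^2\pi+\sup_Bg^2\le C\mathcal E(g).\tag{19}$$

Let $\psi_-(X_0)$ and $\psi_+(X_{2\Delta})$ be the conditional expectations of $V_1-\mathbb EV_1$ given $X_0$ and $X_{2\Delta}$ respectively. For $l\ge2$, the variables $V_1$ and $V_{1+l}$ involve disjoint sets of errors. As $P_t$ is a nonnegative self-adjoint operator, the Markov property gives
$$|\operatorname{Cov}(V_1,V_{1+l})|=|\langle\psi_+,P_{(l-2)\Delta}\psi_-\rangle_\pi|\le\frac12\sum_\pm\langle\psi_\pm,P_{(l-2)\Delta}\psi_\pm\rangle_\pi.$$
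For $z>0$, $\Delta\sum_{l\ge0}e^{-zl\Delta}\le\Delta+1/z$. Hence
$$\operatorname{Var}\bar V\le\frac CT\Big(\Delta\,\mathbb EV_1^2+\sum_\pm\langle\psi_\pm,(-\mathcal L)^{-1}\psi_\pm\rangle_\pi\Big).$$
Each inner product is the supremum of $(\mathbb E[V_1g(X_t)])^2$ over centred $g$ with $\mathcal E(g)\le1$, where $t=0$ or $t=2\Delta$. By (19), this is at most $C\mathbb EV_1^2$. Under the additional condition on $V_1$, it is at most $C(\mathbb E|V_1|)^2$. ∎
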